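# Adaptive Bayesian estimation of a long-memory spectral density beyond the Gaussian rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rousseau and Kruijer [19] showed that, for Gaussian time series, the FEXP-posterior recovers a log-spectral density of Sobolev regularity $\beta$ at the rate $n^{-\beta/(2\beta+1)}$, up to a logarithmic factor. We consider the same spectral densities when the innovations are i.i.d. with an unknown density. Suppose that the squared Hellinger distance between this density and its translate by $u$ is of order $|u|^\alpha$, and that $\beta>1/\alpha$. We prove that the minimax rate for the normalized log-spectral density is $n^{-\beta/(\alpha\beta+1)}$, up to logarithms. A single posterior attains it for piecewise smooth densities, without knowledge of $\alpha$, $\beta$ or the density. For exponential or uniform innovations this nonparametric rate is faster than $n^{-1/2}$. Under a slightly stronger condition on $\beta$ we also find the minimax rate for the long-memory parameter, $n^{-(4\beta^2-1)/(4\beta(\alpha\beta+1))}$, again up to logarithms.

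*Keywords:* Bayesian nonparametrics, adaptive estimation, long memory, FEXP-model, non-regular innovations, minimax rates

## 1. Introduction

Consider the stationary linear process $X_t=\sum_{j\ge0}\psi_{o,j}e_{t-j}$, where the $e_t$ are i.i.d. with density $g_o$, mean zero and variance $\sigma^2$. The $\psi_{o,j}$ are the Taylor coefficients of $\psi_o=\psi_{d_o,\theta_o}$, with

$$\psi_{d,\theta}(z)=(1-z)^{-d}\exp\Big\{\tfrac12\sum_{j\ge1}\theta_jz^j\Big\}.$$

The spectral density is $\sigma^2f_o/(2\pi)$, where $f_o=f_{d_o,\theta_o}$ has the fractionally exponential (FEXP) form

$$f_{d,\theta}(\lambda)=|1-e^{i\lambda}|^{-2d}\exp\Big\{\sum_{j\ge1}\theta_j\cos(j\lambda)\Big\}. \tag{1.1}$$

Fix $0<\bar d<\frac12$ and $L_o>0$. Let $\mathcal C(\beta)$ be the class of functions (1.1) with $|d|\le\bar d$ and $\theta\in\Theta(\beta,L_o)=\{\theta:\sum_j(1+j)^{2\beta}\theta_j^2\le L_o\}$. From $X=(X_1,\dots,X_n)$ we estimate the long-memory parameter $d_o$, and we estimate $f_o$ under the loss

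$$l(f,f_o)=\frac1{2\pi}\int_{-\pi}^{\pi}(\log f-\log f_o)^2\,d\lambda .$$

The factor $\sigma^2$ is a functional of $g_o$ alone and is not included in the loss.

For Gaussian series and $\beta>\frac12$ the minimax rates are $n^{-\beta/(2\beta+1)}$ for $\sqrt l$ and $n^{-(2\beta-1)/(4\beta)}$ for $d_o$; see Moulines and Soulier [14] for the latter. Rousseau et al. [18] and Rousseau and Kruijer [19] obtained the first rate for FEXP-posteriors, and Kruijer and Rousseau [12] the second, all up to logarithms. Work on non-Gaussian series has mostly shown that Gaussian procedures remain valid, as in Hurvich et al. [9] and Tang et al. [22]. For regular innovation densities, using their shape reduces the asymptotic variance in parametric models (Robinson [17]).

The spectral density describes second-order properties only, but the rate at which it can be learned turns out to depend on the law of the innovations. We determine this dependence. For a density with a singularity of order $\alpha$, such as a jump ($\alpha=1$), both Gaussian formulas hold with $n$ replaced by

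$$n^{(2\beta+1)/(\alpha\beta+1)}. \tag{1.2}$$

With exponential innovations and $\beta=2$, for example, the rate for $f_o$ improves from $n^{-2/5}$ to $n^{-2/3}$. The rate for $d_o$ improves from $n^{-3/8}$ to $n^{-5/8}$.

Fast rates are known for finite-order autoregressions with positive or bounded innovations (Davis and McCormick [4], Feigin and Resnick [5]), and for linear systems with discrete input (Gamboa and Gassiat [6]). The exponent $\beta/(\alpha\beta+1)$ is known in regression with independent non-regular errors; see Jirak et al. [11], Baraud et al. [1] and, for posteriors in a boundary model, Reiß and Schmidt-Hieber [15]. Reiß and Selk [16] treat linear functionals in boundary models. We know of no corresponding result for a spectral density, or for semiparametric estimation of long memory.

Two difficulties are specific to our setting. Under long memory the unobserved past perturbs the $t$-th residual by about $t^{-1/2}$, which can exceed the precision we want. Moreover, two-point arguments do not give the right lower bound for $d_o$. We obtain it from a variance inequality for posteriors supported on polytopes.

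*Notation:* We write $H^2(g,g')=\int(\sqrt g-\sqrt{g'})^2$. The symbol $\|\cdot\|$ denotes the $l_2$-norm of a sequence or the operator norm of a matrix, $\|\cdot\|_1$ is the $l_1$-norm, and $u_{[J]}=(u_1,\dots,u_J)$. Finite vectors are padded with zeros, and $\Theta_k(\beta,L)=\Theta(\beta,L)\cap\mathbb R^k$. Constants $c,C>0$ may depend on $\alpha,\beta,\bar d,L_o,g_o$ and the prior. The symbol $\Lambda$ stands for a power of $\log n$ whose exponent depends only on $\alpha$ and $\beta$. All three may change from line to line, and $n$ is taken large. "W.h.p." means with probability tending to one, uniformly over $f_o\in\mathcal C(\beta)$.

## 2. Main results

We assume that $Ee^{c|e_0|}<\infty$ and that, for some $\alpha\in(0,2]$,

$$c\min(|u|,1)^\alpha\le H^2\big(g_o,g_o(\cdot+u)\big)\le C|u|^\alpha,\qquad u\in\mathbb R. \tag{2.1}$$

Densities with finite Fisher information have $\alpha=2$. Uniform and exponential densities have $\alpha=1$, and a gamma density with shape parameter $\alpha<2$ has order $\alpha$; see Ibragimov and Has'minskii [10, Chapters V–VI]. Put

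$$k_n=\lceil n^{1/(\alpha\beta+1)}\rceil,\qquad \epsilon_n=n^{-\frac{\beta}{\alpha\beta+1}},\qquad \delta_n=n^{-\frac{4\beta^2-1}{4\beta(\alpha\beta+1)}},$$

so that $\epsilon_n\asymp k_n^{-\beta}$ and $n\epsilon_n^\alpha\asymp k_n$.

**The likelihood.** Let $\phi_j(d,\theta)$ be the Taylor coefficients of $1/\psi_{d,\theta}$, and let $D=\lceil\log^2n\rceil$. For $\vartheta=(d,\theta,q)$ define the residuals

$$e_t(\vartheta)=\sum_{j=0}^{t-1}\phi_j(d,\theta)X_{t-j}-q(t),\qquad q(t)=\sum_{i=0}^Dq_i\,(4t/n-3)^i. \tag{2.2}$$

The polynomial $q$ represents the unobserved past. For a density $g$, let $\tilde g$ be its convolution with the Cauchy density of scale $\tau=e^{-\log^2n}$. The posterior $\pi(\cdot|X)$ is formed with the conditional likelihood $\prod_{n/2<t\le n}\tilde g(e_t(\vartheta))$.

**The prior.** The components $d$, $(k,\theta)$, $q$ and $g$ are independent.

- The density of $d$ is supported and bounded below on $[-\bar d,\bar d]$. The $q_i$ are independent and uniform on $[-1,1]$.
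- As in [19], $e^{-c_1k\log k}\le\pi_k(k)\le e^{-c_2k\log k}$ for large $k$. Given $k$, the vector $\theta\in\mathbb R^k$ has a density supported in $\{\|\theta\|_1\le\log n\}$, and
$$\pi_{\theta|k_n}\ge n^{-c_0k_n}\quad\text{on }\Theta_{k_n}(\beta,2L_o). \tag{2.3}$$
- The prior $\pi_g$ is carried by a countable set of densities and satisfies $\sum_g\sqrt{\pi_g(g)}<\infty$. For large $n$ this set contains a density $g^*$ with
$$nH^2(g_o,g^*)+\log\{1/\pi_g(g^*)\}\le k_n\log^3n. \tag{2.4}$$

The uniform density on $\{\|\theta\|_1\le\log n\}$ satisfies (2.3) for all $\beta>\frac12$ and all $L_o$. Lemma 3.3 gives one prior $\pi_g$ that satisfies (2.4) for every sufficiently piecewise smooth $g_o$, including Gaussian, uniform, exponential and gamma densities. With these choices nothing in the posterior depends on $\alpha,\beta,L_o$ or $g_o$.

**Theorem 2.1.** *Let $g_o$ and the prior be as above, and let $\beta>1/\alpha$. Then, for some $\nu=\nu(\alpha,\beta)$,*

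$$\sup_{f_o\in\mathcal C(\beta)}E_o\,\pi\big(l(f_{d,\theta},f_o)>(\log n)^\nu\epsilon_n^2\,\big|\,X\big)\to0 .$$

The rate cannot be improved for any individual innovation density, even a known one.

**Theorem 2.2.** *Let $g_o$ be as in (2.1), and let $\beta>1/\alpha$. Then, for some $\nu=\nu(\alpha,\beta)$,*

$$\inf_{\hat f}\sup_{f_o\in\mathcal C(\beta)}P_o\big(l(\hat f,f_o)\ge(\log n)^{-\nu}\epsilon_n^2\big)\to1,$$

*where the estimators may depend on $g_o$.*

**Theorem 2.3.** *Let $\beta>\max(\frac1\alpha+\frac12,\frac54)$. There is $\nu=\nu(\alpha,\beta)$ for which the following holds.*

*(i) Under the assumptions of Theorem 2.1, the estimator $\tilde d$ defined in (5.2), which uses $\alpha$ and $\beta$ but not $g_o$, satisfies*

$$\sup_{f_o\in\mathcal C(\beta)}P_o\big(|\tilde d-d_o|>(\log n)^\nu\delta_n\big)\to0 .$$

*(ii) If $\alpha<2$ and $g_o$ is known to be the centred gamma density with shape $\alpha$ and scale one, then*

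$$\liminf_{n\to\infty}\ \inf_{\hat d}\sup_{f_o\in\mathcal C(\beta)}P_o\big(|\hat d-d_o|\ge(\log n)^{-\nu}\delta_n\big)>0 .$$

Randomized estimators are allowed throughout. For $\alpha=2$, the condition $\beta>1/\alpha$ is the condition $\beta>\frac12$ of [19], and $\epsilon_n,\delta_n$ are the Gaussian rates. For $\alpha<2$ both are polynomially faster, and $\epsilon_n=o(n^{-1/2})$ as soon as $(2-\alpha)\beta>1$.

Formula (1.2) has a simple heuristic explanation. The error in the filter blurs the residuals on the scale $\epsilon_n$. The blurred innovation density has Fisher information of order $\epsilon_n^{\alpha-2}$, and $n\epsilon_n^{\alpha-2}$ equals (1.2). For $\alpha<2$, the rate $\delta_n$ lies strictly between the rate $n^{-(\beta-1/2)/(\alpha\beta+1)}$ implied by Theorem 2.1 and the two-point rate $n^{-(\beta-1/2)/(\alpha\beta)}$.

We have not optimized the logarithms, and we make no claim for $\beta$ below the stated thresholds. Part (ii) shows that $\delta_n$ is optimal over the class of innovation densities. Unlike Theorem 2.2, it is not proved for each member of that class.

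## 3. Proof of Theorem 2.1

### 3.1. Notation and preliminary results

Let $\mathcal F_t$ be generated by $(e_s)_{s\le t}$ and any independent randomization. For given $(d,\theta)$ define

$$h_j=\frac{d_o-d}{j}+\frac{\theta_{o,j}-\theta_j}2,\qquad 1+\sum_{j\ge1}a_jz^j=\exp\Big\{\sum_{j\ge1}h_jz^j\Big\}=\frac{\psi_o(z)}{\psi_{d,\theta}(z)} .$$

Then $l(f_{d,\theta},f_o)=2\|h\|^2$. The vectors $a_{[J]}$ and $h_{[J]}$ determine each other. Expanding the logarithm and the exponential, and using $\|u*v\|\le\|u\|_1\|v\|$, gives

$$\begin{aligned}\|a_{[J]}\|_1\le\tfrac12&\ \Rightarrow\ \|h_{[J]}\|\le2\|a_{[J]}\|,\\ \|h_{[J]}\|_1\le\tfrac12&\ \Rightarrow\ \|a_{[J]}\|\le2\|h_{[J]}\|,\quad\|(a-h)_{[J]}\|_1\le\|h_{[J]}\|_1^2 .\end{aligned} \tag{3.1}$$

For $t\ge1$ let $y_t=e_t(d_o,\theta_o,0)-e_t$. As formal power series, $\sum_{t\ge1}X_tz^t=\psi_o(z)\sum_{t\ge1}(e_t+y_t)z^t$. Hence

$$e_t(\vartheta)=e_t+U_t,\qquad U_t=y_t-q(t)+\sum_{j=1}^{t-1}a_j(e_{t-j}+y_{t-j}). \tag{3.2}$$

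**Lemma 3.1.** *The $y_t$ are $\mathcal F_0$-measurable, and $\sum_{t\le n}Ey_t^2\le C\log n$. There is an $\mathcal F_0$-measurable polynomial $q_o$ of the form (2.2), with coefficients in $[-\frac12,\frac12]$ w.h.p., such that $E(y_t-q_o(t))^2\le Cn^{-2\beta}\log n$ for $n/2<t\le n$.*

*Proof.* Write $d=d_o$ and $\sum_jA_jz^j=\exp\{-\frac12\sum_j\theta_{o,j}z^j\}$. The Sobolev space is a Banach algebra for $\beta>\frac12$, so $\sum_j(1+j)^{2\beta}A_j^2\le C$. The coefficients of $(1-z)^d$ are

$$\omega_j=-\frac{\sin\pi d}{\pi}\int_0^1x^{j-d-1}(1-x)^d\,dx,\qquad j\ge1 .$$

Since $f_o(\lambda)\le C|\lambda|^{-2d}$, the series $\sum_{i\ge0}x^iX_{-i}$ has $L_2$-norm at most $C(1-x)^{-1/2-d}$. By stationarity, so have its partial sums. Therefore

$$w_z=-\frac{\sin\pi d}{\pi}\int_0^1x^{z-d-1}(1-x)^d\sum_{i\ge0}x^iX_{-i}\,dx$$

is an analytic $L_2$-valued function on $\operatorname{Re}z\ge1$, with norm at most $C(\operatorname{Re}z)^{-1/2}$. By dominated convergence, $w_t=\sum_{j\ge t}\omega_jX_{t-j}$ for integers $t\ge1$.

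The process $Z_t=\sum_{j\ge0}\omega_jX_{t-j}$ has a bounded spectral density, and $e_t=\sum_jA_jZ_{t-j}$. It follows that

$$y_t=-\sum_{j\ge t}A_jZ_{t-j}-\sum_{j<t}A_jw_{t-j}.$$

The first sum has $L_2$-norm at most $Ct^{-\beta}$, and $\sum_{t\le n}Ew_t^2\le C\log n$. This proves the first assertion.

For $t>n/2$, the terms $j>n/8$ of the second sum contribute a second moment of at most $Cn^{-2\beta}\log n$, by Cauchy–Schwarz. The function $-\sum_{j\le n/8}A_jw_{z-j}$ is analytic on $|4z/n-3|\le2$, with norm at most $Cn^{-1/2}$. Its $i$-th Taylor coefficient in the variable $4z/n-3$ thus has norm at most $C2^{-i}n^{-1/2}$. Take for $q_o$ the Taylor polynomial of degree $D$. ∎

**Lemma 3.2.** *Let $p_t$ be $\mathcal F_{t-1}$-measurable densities, for $t$ in a subset of $\{1,\dots,n\}$. Put $R=\prod_tp_t(e_t)/g_o(e_t)$ and $\mathcal H=\sum_tH^2(g_o,p_t)$.*

*(i) $ER\le1$ and $E[\sqrt R\,e^{\mathcal H/2}]\le1$.*

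*(ii) If $E\mathcal H\to0$, then $R\to1$ in probability.*

*(iii) Let $p_t=\tilde g(\cdot+U_t)$, with $U_t$ predictable, $EU_t^2\le s^2\le1$ and $H(g,g_o)\to0$. Then w.h.p. $\log(1/R)\le\Lambda\{1+ns^\alpha+nH^2(g,g_o)\}$.*

*Proof.* Let $z_t=\sqrt{p_t(e_t)/g_o(e_t)}-1$. Given $\mathcal F_{t-1}$, it has mean $-H^2(g_o,p_t)/2$ and second moment at most $H^2(g_o,p_t)$. Successive conditioning gives (i). Moreover $\sum z_t=O_P(E\mathcal H+\sqrt{E\mathcal H})$ and $\sum z_t^2=O_P(E\mathcal H)$, which gives (ii).

For (iii), convexity of $H^2$ and (2.1) yield $H^2(g_o,\tilde g_o)\le C\tau^c$. Convolution decreases $H$, so $E\mathcal H\le C\{1+ns^\alpha+nH^2(g,g_o)\}$. We have $P(g_o(e_t)>4\tilde g_o(e_t))\le4H^2(g_o,\tilde g_o)$ and $\tilde g_o\le1/\tau$. We also have $\tilde g(x)\ge c\tau/(1+x^2)$, and $\max_t|e_t+U_t|\le n$ w.h.p. Hence w.h.p. $\log(1+z_t)\ge-C\log^2n$ for all $t$. In this range $\log(1+z)\ge z-Cz^2\log^2n$, and (iii) follows. ∎

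The next lemma serves only to verify (2.4). Consider the densities $s^2/\int s^2$, where $s$ is a compactly supported piecewise polynomial with rational knots and coefficients. Encode these numbers in binary with a prefix code, and give $s$ a weight proportional to $4^{-\text{code length}}$, as in Barron and Cover [2]. Kraft's inequality gives $\sum_g\sqrt{\pi_g(g)}<\infty$.

**Lemma 3.3.** *Suppose that, outside a finite set $\Xi$, the function $\sqrt{g_o}$ has $r\ge\alpha\beta/2$ derivatives, and that the $r$-th is bounded by $C\{1+\operatorname{dist}(x,\Xi)^{-r-1/2}\}$. Then this prior satisfies (2.4).*

*Proof.* For an interval $I$, (2.1) gives $P(e_0\in I)\le2P(e_0\in I+u)+C|u|^\alpha$. Averaging over $0\le u\le|I|^{1/2}$ yields $P(e_0\in I)\le C|I|^c$. We may therefore discard an $n^{-C}$-neighbourhood of $\Xi$ and the set $\{|x|>C\log n\}$, at the cost of a mass $O(1/n)$.

Cover the rest by $O(\log n)$ intervals, each no longer than 1 and than its distance to $\Xi$. Split each interval into $k_n$ equal parts, and approximate $\sqrt{g_o}$ on every part by a Taylor polynomial of degree $r-1$. The total squared $L_2$-error is $O(k_n^{-2r}\log n)=O(k_n\log n/n)$. Rounding to a precision $n^{-C}$ requires $O(k_n\log^2n)$ bits. ∎

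### 3.2. Proof of Theorem 2.1

Let $R(\vartheta,g)$ and $\mathcal H(\vartheta,g)$ be the quantities of Lemma 3.2 for $p_t=\tilde g(\cdot+U_t)$, $n/2<t\le n$. The posterior is proportional to $R\,d\pi$. The first two steps follow the usual pattern of Ghosal and van der Vaart [7].

*Step 1: the denominator.* W.h.p. $\max_{1\le t\le n}|X_t|\le n$. On the support of the prior, $\sum_{j<n}|\phi_j|\le\exp\{\sum_{1\le j<n}|d/j+\theta_j/2|\}\le2n$. So $e_t(\vartheta)$ is $n^3$-Lipschitz in $\vartheta$ for the $l_1$-norm. Also, $\log\tilde g$ is $\tau^{-1}$-Lipschitz. Moving $\vartheta$ by at most $\eta=\tau n^{-5}$ therefore changes $\log R$ and $\sqrt{\mathcal H}$ by $o(1)$.

At $\vartheta^*=(d_o,\theta_{o,[k_n]},q_o)$ we have $\|a\|\le C\epsilon_n$. By (3.2) and Lemma 3.1, $EU_t^2\le C\epsilon_n^2\log n$. Lemma 3.2(iii) and (2.4) give $R(\vartheta^*,g^*)\ge e^{-\Lambda k_n}$ w.h.p. By (2.3) and (2.4), the set $\{\|\vartheta-\vartheta^*\|_1\le\eta,\ g=g^*\}$ has prior mass at least $e^{-\Lambda k_n}$ w.h.p. Thus w.h.p.

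$$\int R\,d\pi\ge e^{-\Lambda k_n}. \tag{3.3}$$

*Step 2: concentration in Hellinger distance.* The complement of the sieve $\{k\le\bar k,\ \pi_g(g)\ge e^{-\bar k}\}$ has prior mass at most $Ce^{-\bar k/2}$. By (3.3) and $ER\le1$, its posterior mass tends to zero for a suitable integer $\bar k\in[k_n,\Lambda k_n]$.

Let $\mathcal N$ consist of the pairs $(\vartheta,g)$ in the sieve with $\vartheta$ in a fixed minimal $\eta$-net. Then $\log|\mathcal N|\le\Lambda k_n$. Lemma 3.2(i) and a union bound show that w.h.p. $R\le e^{\Lambda k_n-\mathcal H}$ on all of $\mathcal N$. In view of (3.3), the posterior concentrates on parameters for which $\mathcal H\le\Lambda k_n$, both at the parameter and at the nearest net point.

Let $z_g$ minimize $u\mapsto H(g_o,\tilde g(\cdot+u))$. The triangle inequality gives $H(g_o,g_o(\cdot+u-z_g))\le2H(g_o,\tilde g(\cdot+u))$. By (2.1), the bound $\mathcal H\le\Lambda k_n$ therefore implies

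$$\sum_t\min(|U_t-z_g|,1)^\alpha\le\Lambda k_n,\qquad H^2\big(g_o,\tilde g(\cdot+z_g)\big)\le\Lambda\epsilon_n^\alpha . \tag{3.4}$$

*Step 3: from residuals to filters.* We use a block small-ball argument in the manner of Simchowitz et al. [20]. Put $J=2\bar k$ and fix a point of $\mathcal N$. By (3.2), $U_t-z_g$ is the sum of $\sum_{j\le J}a_je_{t-j}$ and an $\mathcal F_{t-J-1}$-measurable variable. Given $\mathcal F_{t-J-1}$, its second moment is at least $\sigma^2\|a_{[J]}\|^2$, and its fourth moment is at most $C$ times the square of the second. The Paley–Zygmund inequality gives

$$P\big(|U_t-z_g|\ge c\|a_{[J]}\|\ \big|\ \mathcal F_{t-J-1}\big)\ge c .$$

Apply Azuma's inequality along each residue class of $t$ modulo $J$. Except with probability $Je^{-cn/J}$, at least $cn$ of these events occur. Because $\alpha\beta>1$, the ratio $n/J$ exceeds $\log|\mathcal N|$ by a power of $n$. Hence w.h.p. this holds at every point of $\mathcal N$, and (3.4) then forces $\|a_{[J]}\|\le\Lambda\epsilon_n$.

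*Step 4: from filters to spectra.* Since $\beta>\frac12$, we have $\|a_{[J]}\|_1\le\sqrt J\Lambda\epsilon_n\to0$. So (3.1) gives $\|h_{[J]}\|\le\Lambda\epsilon_n$. For $j>\bar k$ we have $h_j=(d_o-d)/j+\theta_{o,j}/2$. Using the indices $\bar k<j\le J$ we obtain

$$|d-d_o|\le C\sqrt{\bar k}\,\big(\|h_{[J]}\|+\bar k^{-\beta}\big)\le\Lambda\sqrt{k_n}\,\epsilon_n .$$

This controls the remaining coefficients, and we conclude that

$$\|h\|\le\Lambda\epsilon_n,\qquad\|h_{[n]}\|_1\le\Lambda\sqrt{k_n}\,\epsilon_n . \tag{3.5}$$

These bounds pass from a net point to all parameters within distance $\eta$. The posterior therefore concentrates on the set where $k\le\bar k$ and (3.5) holds. As $l=2\|h\|^2$, the theorem follows. ∎

## 4. Proof of Theorem 2.2

Take $d=0$, $\theta_j=\pm c\,k^{-\beta-1/2}$ for $j\le k$, and $\theta_j=0$ for $j>k$. These parameters belong to $\Theta(\beta,L_o)$ when $c$ is small. The Varshamov–Gilbert bound provides at least $e^{k/8}$ of them whose pairwise $l$-distances are at least $ck^{-2\beta}$.

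Reveal $(e_s)_{s\le0}$ to the statistician, and let $P_\theta$ be the law of the enlarged data. Given this past, the density of $X$ is $\prod_{t=1}^ng_o(e_t)$. Let $Q$ give the past the same law and make the $X_t$ i.i.d. with density $\tilde g_o$, independent of the past.

Apply Lemma 3.2(iii) with $g=g_o$ and $U_t=X_t-e_t$, for which $EU_t^2\le Ck^{-2\beta}$. W.h.p. under $P_\theta$,

$$\log\frac{dP_\theta}{dQ}\le\Lambda(1+nk^{-\alpha\beta})\le\frac k{16},$$

provided that $k$ is $k_n$ times a large enough power of $\log n$. Every decision rule $\hat\theta$ then satisfies $P_\theta(\hat\theta=\theta)\le o(1)+e^{k/16}Q(\hat\theta=\theta)$. The average of the right-hand side over the hypotheses tends to zero. Taking for $\hat\theta$ the hypothesis nearest to $\hat f$ proves the theorem. ∎

## 5. Proof of Theorem 2.3

Write $k=k_n$, $\epsilon=\epsilon_n$ and $K=\lceil k^{1+1/(2\beta)}\rceil$. The conditions on $\beta$ give

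$$\delta_n\asymp K^{1/2-\beta}\asymp\epsilon\sqrt{K/k},\qquad k\epsilon^2\le C\delta_n,\qquad\sqrt{kK}\,(\epsilon+n^{-1/2})\le C. \tag{5.1}$$

### 5.1. The upper bound

We correct a posterior draw by one step along a smoothed score. Such scores were used for location parameters by Stone [21] and Gupta et al. [8].

Halving $n$ affects only constants, so we may suppose that $X_{1-n},\dots,X_n$ are observed. Draw $(\hat d,\hat\theta)$ from the posterior based on $X_{1-n},\dots,X_0$. Put $m=\lfloor n/(32D^2)\rfloor$. Keeping $(\hat d,\hat\theta)$ fixed, draw $(\hat q,\hat g)$ from the posterior formed with the likelihood factors $n/2<t\le n-m$. Let $\hat e_t=e_t(\hat d,\hat\theta,\hat q)$, and let $\gamma$ be the Cauchy-smoothed version of $\hat g$.

Let $\kappa$ be the logistic density, so that $|\kappa'|,|\kappa''|\le\kappa$. Let $\kappa_b=\kappa(\cdot/b)/b$, where $b$ is $\epsilon$ times a power of $\log n$ specified below. Define

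$$\gamma_b=\gamma*\kappa_b,\qquad\chi=-b\gamma_b'/\gamma_b,\qquad\varphi=\chi*\kappa_b .$$

Let $\hat\mu$ and $\hat\sigma^2$ be the sample mean and variance of $\hat e_t$ over $n-m<t\le n$. With $B=\{n-m+2K<t\le n\}$, set

$$\tilde d=\hat d+\frac{\sum_{t\in B}\varphi(\hat e_t)\sum_{K<j\le2K}(\hat e_{t-j}-\hat\mu)}{\hat\sigma^2\,\sum_{t\in B}\varphi'(\hat e_t)\ \sum_{K<j\le2K}j^{-1}}, \tag{5.2}$$

and $\tilde d=\hat d$ if the denominator vanishes.

**Lemma 5.1.** *Let $p=b^\alpha\to0$ and $H^2(g_o,\gamma)=o(p)$, and put $M(u)=E\varphi(e_0+u)$. Then $bM'(0)\ge cp$, and for all $u$*

$$E\varphi(e_0+u)^2+b^2E\varphi'(e_0+u)^2+|M(u)|+b|M'(u)|+b^2|M''(u)|\le Cp\,e^{|u|/b}.$$

*Proof.* Let $g_b=g_o*\kappa_b$ and $\chi_o=-bg_b'/g_b$. For $i=1,2$,

$$b^ig_b^{(i)}(x)=\iint\kappa^{(i)}(y)\kappa(y')\{g_o(x-by)-g_o(x-by')\}\,dy\,dy' .$$

Factor the bracket as a difference of squares. Cauchy–Schwarz and (2.1) then give $\int(b^ig_b^{(i)})^2/g_b\le Cp$.

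By convexity $H^2(g_o,g_b)\le Cp$. Hence (2.1) gives $H^2(g_b,g_b(\cdot+C'b))\ge p$ for a large constant $C'$. The left-hand side is at most $C'^2\int\chi_o^2g_b/4$, so $\int\chi_o^2g_b\asymp p$.

Next let $\Delta=|g_o-\gamma|*\kappa_b$. Since $|\chi|\le1$ and

$$(\chi-\chi_o)g_b=\chi(g_b-\gamma_b)+b(g_b-\gamma_b)',$$

we have $|\chi-\chi_o|g_b\le2\Delta$. By symmetry $|\chi-\chi_o|\gamma_b\le2\Delta$. Therefore

$$\int(\chi-\chi_o)^2g_b\le16\int\frac{\Delta^2}{g_b+\gamma_b}\le32H^2(g_o,\gamma)=o(p).$$

It follows that $\int\chi^2g_b\le Cp$, and also $\int\chi^2\gamma_b\le2\int\chi^2g_b+2H^2(g_o,\gamma)\le Cp$.

Now $M(u)=\int\chi(x)g_b(x-u)\,dx$, so $bM'(0)=\int\chi\chi_og_b\ge cp$. By Cauchy–Schwarz, $|M(0)|=|\int\chi(g_b-\gamma_b)|\le Cp$. Because $g_b(x-u)\le e^{|u|/b}g_b(x)$, Cauchy–Schwarz also gives the bounds on $M'$ and $M''$, and integration gives the bound on $M$. Finally $|\varphi|$ and $b|\varphi'|$ are at most $|\chi|*\kappa_b$, and Jensen's inequality gives the two second moments. ∎

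*The residuals.* The sequence $a$ associated with $(\hat d,\hat\theta)$ is $\mathcal F_0$-measurable. By (3.1) and (3.5), w.h.p. the dimension of $\hat\theta$ is less than $K$, and

$$\|a_{[n]}\|\le\Lambda\epsilon,\qquad\|a_{[n]}\|_1\le\Lambda\sqrt k\,\epsilon,\qquad\|(a-h)_{[n]}\|_1\le\Lambda k\epsilon^2. \tag{5.3}$$

Steps 1 and 2 of Section 3.2 apply to the second posterior, with $\vartheta^*=(\hat d,\hat\theta,q_o)$. So w.h.p. (3.4) holds for the second draw, with the sum over $n/2<t\le n-m$.

By Bernstein's inequality given $\mathcal F_0$, w.h.p. all the sums $\sum_{s=1}^{t'}a_{t-s}e_s$ with $t'<t\le n$ are at most $\Lambda\epsilon$ in absolute value. By Lemma 3.1, the same bound holds for $\sum_ja_jy_{t-j}$ and for $\max_{t>n/2}|y_t-q_o(t)|$. For the latter we use $n^{1/2-\beta}\le\epsilon$, which follows from $\alpha\beta>1$ and $\beta>1$. Hence

$$U_t-z_{\hat g}=P(t)+O(\Lambda\epsilon),\qquad n/2<t\le n,$$

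where $P=q_o-\hat q-z_{\hat g}$ is a polynomial of degree at most $D$.

By Markov's inequality for polynomials, $|P|$ is at least half its maximum over $[n/2,n]$ on a subinterval of length $n/(8D^2)\ge4m$. This subinterval contains at least $m$ of the indices in (3.4). The maximum is therefore at most $\Lambda\epsilon$.

The estimator (5.2) is unchanged when $\gamma$ and the residuals are translated together, so we may take $z_{\hat g}=0$. We have shown that, for some power $\Lambda_0$ of $\log n$, w.h.p.

$$U_t=u_t+\sum_{n-m<s<t}a_{t-s}e_s\quad(t>n-m),\qquad\max_t|u_t|+\|a_{[n]}\|+H^{2/\alpha}(g_o,\gamma)\le\Lambda_0\epsilon,$$

with $u_t$ measurable for $\mathcal F_{n-m}$. Choose $b=\epsilon\Lambda_0\log n$. From now on we condition on $\mathcal F_{n-m}$ and assume these bounds and (5.3). Lemma 5.1 applies, every fixed moment of $e^{|U_t|/b}$ is bounded, and $k/\Lambda\le mp\le\Lambda k$. Moreover,

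$$I:=\sum_{t\in B}EM'(U_t)\asymp mp/b .$$

*The numerator.* Put $V_t=K^{-1/2}\sum_{K<j\le2K}e_{t-j}$ and $\bar a=\sum_{K<j\le2K}a_j$. Let $\hat V_t$ be defined like $V_t$, with $\hat e_{t-j}-\hat\mu$ in place of $e_{t-j}$. For predictable variables $Y_t$ with bounded fourth moments, Lemma 5.1 and the orthogonality of martingale differences give

$$\sum_{t\in B}\varphi(\hat e_t)Y_t=\sum_{t\in B}M(U_t)Y_t+O_P(\sqrt{mp})=O_P(\Lambda k). \tag{5.4}$$

We have $\hat V_t-V_t=K^{-1/2}\sum_jU_{t-j}-\sqrt K\hat\mu$, and $\hat\mu=O_P(\Lambda(\epsilon+n^{-1/2}))$. Apply (5.4) to the first term, to $Y_t=1$ and to $Y_t=V_t$. With (5.1) this yields

$$\sum_{t\in B}\varphi(\hat e_t)\hat V_t=T+O_P(\Lambda\sqrt k),\qquad T=\sum_{t\in B}M(U_t)V_t .$$

A Taylor expansion in the single variable $e_{t-j}$ gives, for $K<j\le2K$,

$$E[M(U_t)e_{t-j}]=\sigma^2a_jEM'(U_t)+O(pa_j^2/b^2).$$

Hence $ET=\sigma^2I\bar a/\sqrt K+O(mp/\sqrt K)$, and the remainder is at most $\Lambda\sqrt k$.

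Replacing one $e_s$ by an independent copy changes $T$ by at most $Cp(\sqrt K+\|a_{[n]}\|_1/b)\le\Lambda p\sqrt K$ in $L_2$-norm. By the Efron–Stein inequality [3] and (5.1), $\operatorname{Var}T\le\Lambda mp^2K\le\Lambda k$. Altogether,

$$\sum_{t\in B}\varphi(\hat e_t)\hat V_t=\sigma^2I\bar a/\sqrt K+O_P(\Lambda\sqrt k). \tag{5.5}$$

*The denominator.* The sum $\sum_B\varphi'(\hat e_t)$ differs from $\sum_BM'(U_t)$ by a martingale of size $O_P(\sqrt{mp}/b)$. By Efron–Stein, the latter sum has variance at most $Cmp^2\|a_{[n]}\|_1^2/b^4\le\Lambda k/b^2$. Also $\hat\sigma^2=\sigma^2+O_P(\Lambda(\epsilon+n^{-1/2}))$. Therefore

$$\hat\sigma^2\sum_{t\in B}\varphi'(\hat e_t)=\sigma^2I\,\{1+O_P(\Lambda/\sqrt k)\}. \tag{5.6}$$

Since $|\bar a|\le\Lambda\sqrt k\epsilon$, equations (5.5) and (5.6) give

$$(\tilde d-\hat d)\sum_{K<j\le2K}j^{-1}=\bar a+O_P\big(\Lambda\epsilon\sqrt{K/k}\big).$$

On the other hand, (5.3) and the definition of $h$ give

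$$\bar a=(d_o-\hat d)\sum_{K<j\le2K}j^{-1}+O(K^{1/2-\beta}+\Lambda k\epsilon^2).$$

Part (i) now follows from (5.1). ∎

### 5.2. The lower bound

The Fisher information is infinite, so the van Trees inequality is of no use. The next lemma replaces it, with the expectation taken after the matrix is inverted. The trace bound in its proof is the strong self-concordance of the logarithmic barrier; see Laddha et al. [13].

**Lemma 5.2.** *Let $\ell_i(\xi)=\ell_i(0)+z_i^T\xi$ be finitely many affine functions such that $\mathcal P=\{\xi:\ell_i(\xi)>0\text{ for all }i\}$ is bounded. Let $\xi$ have a probability density $\varrho$ on $\mathcal P$ proportional to $e^{\lambda^T\xi}\prod_i\ell_i^{\gamma_i}$, with all $\gamma_i\le2$. Put $W=\sum_iz_iz_i^T/\ell_i^2$. Then, for every vector $u$,*

$$\operatorname{Var}(u^T\xi)\ge\tfrac16\,E[u^TW^{-1}u].$$

*Proof.* For a smooth vector field $w$ on $\mathcal P$ write $\operatorname{Div}w=\operatorname{div}(\varrho w)/\varrho$. If $\operatorname{Div}w$ and all the $z_i^Tw/\ell_i$ are bounded, then

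$$E\operatorname{Div}w=0. \tag{5.7}$$

Indeed, $\Phi=-\sum_i\log\ell_i$ tends to infinity at the boundary, and $w^T\nabla\Phi$ is bounded. Multiply $w$ by a smooth cutoff function of $\Phi/N$, integrate by parts, and let $N\to\infty$.

Take $v=W^{-1}u$ and $x_i=z_i^Tv/\ell_i$. Then $\sum_ix_i^2=u^TW^{-1}u$. Both $v$ and the $x_i$ are bounded, since the $\ell_i$ are bounded and the $z_i$ span the space. The matrix with entries $\Pi_{ij}=z_i^TW^{-1}z_j/(\ell_i\ell_j)$ is an orthogonal projection. Differentiating $Wv=u$ gives the Jacobian

$$\nabla v=2\sum_ix_iW^{-1}z_iz_i^T/\ell_i^2 .$$

Consequently

$$\operatorname{tr}[(\nabla v)^2]=4\sum_{i,j}\Pi_{ij}^2x_ix_j\le4\sum_ix_i^2,$$

and $S=\operatorname{Div}v=\sum_i(2\Pi_{ii}+\gamma_i)x_i+\lambda^Tv$ is bounded. The field $v'=(\nabla v)v$ satisfies $z_j^Tv'/\ell_j=2\sum_i\Pi_{ij}x_i^2$, which is bounded as well. Direct differentiation, using $\nabla^2\log\varrho=-\sum_i\gamma_iz_iz_i^T/\ell_i^2$, gives

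$$S^2=\operatorname{Div}(Sv-v')+\operatorname{tr}[(\nabla v)^2]+\sum_i\gamma_ix_i^2 .$$

In particular $\operatorname{Div}(Sv-v')$ is bounded, and (5.7) yields $ES^2\le6E[u^TW^{-1}u]$. Applying (5.7) to $(u^T\xi-Eu^T\xi)v$ gives $\operatorname{Cov}(u^T\xi,S)=-E[u^TW^{-1}u]$. The Cauchy–Schwarz inequality completes the proof. ∎

*A least favourable prior.* Now $e_t=G_t-\alpha$, where the $G_t$ are gamma variables with shape $\alpha$. Let $s_1=\dots=s_k=s=ck^{-\beta-1/2}$, and let $s_0\le s$ be chosen later. Draw $\xi_0,\dots,\xi_k$ independently, with densities proportional to $(s_j^2-\xi_j^2)^2$ on $[-s_j,s_j]$. Take $\psi=e^h$, where in this subsection

$$h(z)=\sum_{j\ge1}h_jz^j=\sum_{j=1}^k\xi_jz^j+\xi_0\sqrt K\sum_{j>K}\frac{z^j}j .$$

This is an FEXP filter with $d=\sqrt K\xi_0$ and $\theta_j=2\xi_j1_{j\le k}-(2d/j)1_{j\le K}$. The squared Sobolev norm of $\theta$ is at most $Cs^2(k^{2\beta+1}+K^{2\beta})$, so the spectral density lies in $\mathcal C(\beta)$ when $c$ is small. Note that $\sqrt Ks\asymp\delta_n$.

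*Reduction to a linear model.* Reveal the past innovations. The data are then $Y_t=e_t$ for $t\le0$ and $Y_t=X_t$ for $1\le t\le n$. We compare this experiment with the one in which $Y_t=e_t$ for $t\le0$ and

$$Y_t=Z_t^T\xi+e_t\quad(1\le t\le n),\qquad Z_t=\Big(\sqrt K\sum_{j>K}\frac{Y_{t-j}}j,\ Y_{t-1},\dots,Y_{t-k}\Big)^T. \tag{5.8}$$

We have $\|h\|\le C\epsilon$ and $\|h_{[n]}\|_1\le C\sqrt k\epsilon$. Summation by parts gives $|\sum_{j>K}e^{ij\lambda}/j|\le C\log(1+1/(K|\lambda|))$. Integrate the square of $|e^h-1-h|\le|h|^2e^{|h|}$ separately over $|\lambda|\le1/K$ and $|\lambda|>1/K$. By Parseval's identity, the coefficients of $\psi-1-h$ have $l_2$-norm at most $C\sqrt k\epsilon^2$.

In the original experiment, therefore, $Y_t-Z_t^T\xi=e_t+U_t$, where

$$U_t=\sum_{j\ge1}(\psi_j-h_j)e_{t-j}-\sum_{j=1}^{t-1}h_j(X_{t-j}-e_{t-j})$$

is predictable with $L_2$-norm at most $C\sqrt k\epsilon^2$. Since $n(\sqrt k\epsilon^2)^\alpha\asymp k^{1-\alpha(\beta-1/2)}\to0$, Lemma 3.2(ii) shows that the likelihood ratio of the two experiments tends to one. Their total variation distance tends to zero, uniformly in $\xi$. We may thus work in (5.8).

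In (5.8) the posterior of $\xi$ has the form required in Lemma 5.2, with the affine functions $Y_t+\alpha-Z_t^T\xi$ and $s_j\pm\xi_j$. Averaging the lemma over the data, every estimator satisfies

$$E(\hat\xi_0-\xi_0)^2\ge\tfrac16E(W^{-1})_{00}\ge\tfrac16E\frac1{v^TWv} \tag{5.9}$$

for any random vector $v$ with $v_0=1$. The expectations are under the joint law of $\xi$ and the innovations, and

$$v^TWv=\sum_{t=1}^n\frac{(Z_t^Tv)^2}{G_t^2}+\sum_{j=0}^kv_j^2\big\{(s_j-\xi_j)^{-2}+(s_j+\xi_j)^{-2}\big\}. \tag{5.10}$$

We shall choose the short-memory coordinates of $v$ so as to nearly cancel the terms with the smallest $G_t$.

*Construction of $v$.* Let $Z_t^0=(\zeta_t,e_{t-1},\dots,e_{t-k})^T$ be the vector $Z_t$ with $e$ in place of $Y$. W.h.p. all the coordinates of these vectors are at most $C\log n$ in absolute value. Define $\rho$ by $n\rho^\alpha=k/\log^5n$. Let $\mathcal T=\{1\le t\le n:G_t\le\rho\}$, and let $A$ be the matrix $(e_{t-j})$ with $t\in\mathcal T$ and $1\le j\le k$. We claim that w.h.p.

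$$\|A^Tx\|\ge\tfrac12\sigma\sqrt k\,\|x\|\quad\text{for all }x\in\mathbb R^{\mathcal T}. \tag{5.11}$$

We have $P(G_t\le\rho)\asymp\rho^\alpha$ and $k\rho^\alpha\le n^{-c}$. So w.h.p. the following three properties hold:

- $|\mathcal T|\le k/\log^4n$;
- no interval of length $2k$ contains more than $\log n$ points of $\mathcal T$;
- at most $k/\log^4n$ entries of $A$ have $G_{t-j}\le\rho$.

The last one follows because the expected number of such entries is at most $Cnk\rho^{2\alpha}$.

Let $e_t'=e_t$ if $\rho<G_t\le3\log n$. Otherwise draw $e_t'$ afresh from the law of $e_t$ conditioned on that range. The $e'_t$ are i.i.d. and independent of $\mathcal T$, with mean $O(\rho^\alpha)$ and variance $\sigma^2+o(1)$. W.h.p. $G_t\le3\log n$ for all $-k<t\le n$, so the matrix $A'$ built from the $e'_t$ satisfies $\|A-A'\|^2\le Ck/\log^2n$.

Condition on $\mathcal T$ and fix a unit vector $x$. The function $e'\mapsto\|A'^Tx\|$ is convex, with second moment $k(\sigma^2+o(1))$. The Gram matrix of the linear map $e'\mapsto A'^Tx$ has absolute row sums at most $\sum_{|t-t'|<k}|x_tx_{t'}|\le\log n$. So the function is $\sqrt{\log n}$-Lipschitz.

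We now use Talagrand's inequality [3, Chapter 7]: a convex $L$-Lipschitz function of independent variables with values in an interval of length $\Delta$ deviates from its median by more than $y$ with probability at most $4e^{-y^2/(4L^2\Delta^2)}$. It shows that $\|A'^Tx\|/(\sigma\sqrt k)\in[0.9,1.1]$, except with probability $4e^{-ck/\log^3n}$. A union bound over a $\frac1{10}$-net of the sphere, of size at most $21^{|\mathcal T|}$, proves (5.11).

Take $v=(1,w^T)^T$ with $w=-A^T(AA^T)^{-1}(\zeta_t)_{t\in\mathcal T}$. By (5.11), w.h.p. $\|w\|^2\le C|\mathcal T|\log^2n/k\le1$ and

$$v^TZ_t^0=0\quad\text{for all }t\in\mathcal T. \tag{5.12}$$

If $w$ is undefined or $\|w\|>1$, set $w=0$. This vector depends on the innovations only, so it is independent of $\xi$.

*Bounding (5.10).* We use the bound $E[G_t^{-2};G_t>x]\le Cx^{\alpha-2}$ and the relation $s^{-2}\asymp k/\epsilon^2$.

First consider the positive semidefinite matrices

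$$N_t=G_t^{-2}Z_t^0Z_t^{0T}\,1\{G_t>\rho,\ \|Z_t^0\|^2\le Ck\log^2n\},$$

whose norms are at most $\Lambda/s^2$. W.h.p. $\|\sum_tZ_t^0Z_t^{0T}\|\le\Lambda n$. Indeed $\sum_t\zeta_t^2\le\Lambda n$, and the $k\times k$ block of lagged products differs from $n\sigma^2$ times the identity by a matrix of expected squared Frobenius norm at most $Ck^2n\le Cn^2$. Hence w.h.p.

$$\Big\|\sum_tE[N_t|\mathcal F_{t-1}]\Big\|\le\Lambda n\rho^{\alpha-2}\le\Lambda/s^2,\qquad\Big\|\sum_tE[N_t^2|\mathcal F_{t-1}]\Big\|\le\Lambda/s^4 .$$

The matrix Freedman inequality of Tropp [23] concerns a martingale of symmetric matrices of order $k+1$ whose increments have norm at most $L$. It states that the largest eigenvalue exceeds $y$, while the predictable quadratic variation has norm at most $V$, with probability at most $(k+1)e^{-y^2/(2V+2Ly/3)}$. It gives $\|\sum_tN_t\|\le\Lambda/s^2$ w.h.p. By (5.12), w.h.p.

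$$\sum_t(v^TZ_t^0)^2/G_t^2\le\Lambda/s^2 .$$

Next we replace $Z_t^0$ by $Z_t$. In (5.8) the $L_2$-norm of $Y_t-e_t$ is at most $C\epsilon$, by induction on $t$, because $\|h_{[n]}\|_1\le\frac12$. So $E\|Z_t-Z_t^0\|^2\le\Lambda K\epsilon^2$, and this difference is independent of $G_t$. W.h.p. $\min_tG_t>(n\log n)^{-1/\alpha}$. Markov's inequality then gives, w.h.p.,

$$\sum_t\|Z_t-Z_t^0\|^2/G_t^2\le\Lambda K\epsilon^2n^{2/\alpha}\le\Lambda k^{2+2/\alpha}\le\Lambda/s^2,$$

where the last step uses $\beta>\frac1\alpha+\frac12$.

Finally, the terms $j\ge1$ of the second sum in (5.10) have total expectation at most $C/s^2$, since $w$ is independent of $\xi$.

None of these bounds depends on $s_0\le s$. For some power $\Lambda_1$ of $\log n$ we thus have, w.h.p.,

$$v^TWv\le\Lambda_1/s^2+(s_0-\xi_0)^{-2}+(s_0+\xi_0)^{-2}.$$

Choose $s_0=s/\sqrt{\Lambda_1}$. The right-hand side is at most $9/s_0^2$ when $|\xi_0|\le s_0/2$, so (5.9) gives $E(\hat\xi_0-\xi_0)^2\ge cs_0^2$. Any estimator can be truncated to $[-s_0,s_0]$, after which its error is at most $2s_0$. Hence $|\hat\xi_0-\xi_0|\ge cs_0$ with probability at least $c$. Since $d=\sqrt K\xi_0$ and $\sqrt Ks_0\ge\delta_n/\Lambda$, part (ii) follows. ∎

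## References

[1] Baraud, Y., Birgé, L., and Sart, M. (2017). A new method for estimation and model selection: ρ-estimation. *Invent. Math.*, 207:425–517.

[2] Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. *IEEE Trans. Inform. Theory*, 37:1034–1054.

[3] Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

[4] Davis, R. A. and McCormick, W. P. (1989). Estimation for first-order autoregressive processes with positive or bounded innovations. *Stochastic Process. Appl.*, 31:237–250.

[5] Feigin, P. D. and Resnick, S. I. (1994). Limit distributions for linear programming time series estimators. *Stochastic Process. Appl.*, 51:135–165.

[6] Gamboa, F. and Gassiat, E. (1996). Blind deconvolution of discrete linear systems. *Ann. Statist.*, 24:1964–1981.

[7] Ghosal, S. and van der Vaart, A. (2007). Convergence rates of posterior distributions for noniid observations. *Ann. Statist.*, 35:192–223.

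[8] Gupta, S., Lee, J. C. H., Price, E., and Valiant, P. (2022). Finite-sample maximum likelihood estimation of location. In *Advances in Neural Information Processing Systems 35*.

[9] Hurvich, C. M., Moulines, E., and Soulier, P. (2002). The FEXP estimator for potentially non-stationary linear time series. *Stochastic Process. Appl.*, 97:307–340.

[10] Ibragimov, I. A. and Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory*. Springer.

[11] Jirak, M., Meister, A., and Reiß, M. (2014). Adaptive function estimation in nonparametric regression with one-sided errors. *Ann. Statist.*, 42:1970–2002.

[12] Kruijer, W. and Rousseau, J. (2013). Bayesian semi-parametric estimation of the long-memory parameter under FEXP-priors. *Electron. J. Stat.*, 7:2947–2969.

[13] Laddha, A., Lee, Y. T., and Vempala, S. (2020). Strong self-concordance and sampling. In *Proceedings of the 52nd ACM Symposium on Theory of Computing*.

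[14] Moulines, E. and Soulier, P. (2003). Semiparametric spectral estimation for fractional processes. In *Theory and Applications of Long-Range Dependence*, pages 251–301. Birkhäuser.

[15] Reiß, M. and Schmidt-Hieber, J. (2020). Posterior contraction rates for support boundary recovery. *Stochastic Process. Appl.*, 130:6638–6656.

[16] Reiß, M. and Selk, L. (2017). Efficient estimation of functionals in nonparametric boundary models. *Bernoulli*, 23:1022–1055.

[17] Robinson, P. M. (2005). Efficiency improvements in inference on stationary and nonstationary fractional time series. *Ann. Statist.*, 33:1800–1842.

[18] Rousseau, J., Chopin, N., and Liseo, B. (2012). Bayesian nonparametric estimation of the spectral density of a long or intermediate memory Gaussian process. *Ann. Statist.*, 40:964–995.

[19] Rousseau, J. and Kruijer, W. (2011). Adaptive Bayesian estimation of a spectral density. Preprint.

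[20] Simchowitz, M., Mania, H., Tu, S., Jordan, M. I., and Recht, B. (2018). Learning without mixing: towards a sharp analysis of linear system identification. In *Proceedings of the 31st Conference on Learning Theory*.

[21] Stone, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. *Ann. Statist.*, 3:267–284.

[22] Tang, Y., Kirch, C., Lee, J. E., and Meyer, R. (2021). Posterior consistency for the spectral density of non-Gaussian stationary time series. arXiv:2103.01357.

[23] Tropp, J. A. (2011). Freedman's inequality for matrix martingales. *Electron. Commun. Probab.*, 16:262–270.
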